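# A Parity Obstruction to Superlinear Convergence of the Restarted Modified Symmetric Rank-one Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Modarres, Hassan and Leong state an $(n+1)$-step $q$-superlinear rate for a symmetric rank-one (SR1) method with a modified secant equation and a restart test. We ask whether all late steps can be superlinear, and find that the parity of $n$ matters. Let $n$ be even and $\beta>0$ small. To any $C^{3,\beta}$ objective we add an arbitrarily small random $C^{3,\beta}$ perturbation centred at a critical point. Almost surely, if this point is a nondegenerate minimizer and an infinite run converges to it with bounded, uniformly positive definite matrices, then every $2(n+2)^4$ consecutive late iterations contain a restart and a full quasi-Newton step that is not superlinear. For odd $n\ge3$ and a denominator tolerance of at most $1/2$, in contrast, we construct an open set of objectives and starting points on which the method never restarts and is one-step $q$-superlinear. The obstruction persists when the function-value term has any weight $0\le\theta<3$, while for $\theta>3$ the examples exist for all $n\ge2$.

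**Keywords:** Symmetric rank-one update, Modified secant equation, Restart, Lower bound, Napier cycle.

## 1. Introduction

Our subject is the local behaviour of a quasi-Newton method for

$$\min_{x\in\mathbb R^n}f(x),\qquad n\ge2. \tag{1}$$

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Following Wei et al. (2006), function values can be brought into the Hessian approximation $B_k$ through the equation $B_{k+1}s_k=\tilde y_k$. We take

$$\tilde y_k=y_k+\theta\frac{|\psi_k|}{s_k^Ts_k}s_k,\qquad \psi_k=2(f(x_k)-f(x_{k+1}))+(g_k+g_{k+1})^Ts_k, \tag{2}$$

with $\theta\ge0$. Modarres et al. (2010) use $\theta=1$ in the SR1 update, together with restarts of the kind studied by Leong and Hassan (2009). The weight $3$, without the absolute value, is that of Zhang et al. (1999).

Conn et al. (1991) proved that SR1 matrices converge to the Hessian when the denominators are safeguarded and the steps are uniformly linearly independent. Khalfan et al. (1993) replaced independence by positive definiteness and boundedness, and obtained an $(n+1)$-step superlinear rate. Modarres et al. adapt that argument to an unbroken sequence of modified updates, and conclude that all but $n$ of any $p$ late steps are superlinear. One-step superlinear rates are known for other variants of SR1 (Spellucci, 2001; Ye et al., 2021). In the opposite direction, limits on quasi-Newton rates are usually shown by constructing one bad objective, as Liu et al. (2026) do for BFGS.

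The lower bound proved here holds for almost every objective. Theorem 1 concerns even $n$, $\theta<3$, a small random perturbation of the objective, and runs that converge to a nondegenerate minimizer with bounded, uniformly positive definite matrices. It shows that a positive fraction of the iterations are restarts and a positive fraction of the full steps are not superlinear. So the unbroken sequence of updates almost never exists, and the "all but $n$" conclusion almost surely fails. Theorem 2 shows, for denominator tolerance at most $1/2$, that neither the parity condition nor the constant $3$ can be relaxed. To our knowledge no published bound for SR1 depends on the parity of $n$.

The mechanism is as follows. During a long stretch of superlinear steps, the unit directions satisfy $u_{k+n+2}\approx(-1)^{n+1}u_k$. For $\theta<3$, the restart test requires the third derivative of $f$ to be essentially nonnegative along every $u_k$. A cubic form is odd, so for even $n$ it must nearly vanish on these directions, which is exceptional.

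Section 2 gives the algorithm, Section 3 the lower bound, and Section 4 the examples.

## 2. Description of algorithm

Fix $\theta\ge0$, $0<\delta_1<1/2$, $\delta_1<\delta_2<1$, $r\in(0,1)$ and $L>1$. Let $H_k=B_k^{-1}$.

### Algorithm MSR1($\theta$)

*Step 0.* Choose $x_0$, and put $H_0=I$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise put $d_k=-H_kg_k$.

*Step 2.* Trying $\alpha_k=1$ first, accept the first trial point $x_{k+1}=x_k+\alpha_kd_k$ for which

$$f(x_{k+1})\le f(x_k)+\delta_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\delta_2g_k^Ts_k. \tag{3}$$

*Step 3.* Compute $\tilde y_k$ from eq.(2), and put $p_k=s_k-H_k\tilde y_k$.

*Step 4.* If

$$s_k^Ty_k-y_k^TH_ky_k<0,\quad\text{or}\quad|p_k^T\tilde y_k|<r\|p_k\|\|\tilde y_k\|,\quad\text{or}\quad\|H_k\|_\infty>L, \tag{4}$$

*restart* with $H_{k+1}=\tilde\lambda_kI$. Here, with $\phi_k$ the angle between $s_k$ and $\tilde y_k$,

$$\tilde\lambda_k=\frac{s_k^Ts_k}{s_k^T\tilde y_k}(1-\sin\phi_k)=\frac{s_k^T\tilde y_k}{\tilde y_k^T\tilde y_k\,(1+\sin\phi_k)}. \tag{5}$$

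*Step 5.* Otherwise *update*: $H_{k+1}=H_k+p_kp_k^T/(p_k^T\tilde y_k)$, or $H_{k+1}=H_k$ if $p_k=0$.

*Step 6.* Increase $k$ by one and return to Step 1.

**Remark 1** For $\theta=1$ this is the +MSR1 algorithm of Modarres et al. (2010) with zero stopping tolerance. We read their restart as replacing the update, and eq.(5) is their scaling factor rewritten. Trial points may be chosen by any deterministic Borel rule that uses the data computed so far.

## 3. Convergence Rate of the Algorithm in Even Dimension

Throughout this section,

$$N=2(n+2)^3,\qquad M=(n+2)N,\qquad 0<\beta\le3^{-M}/100.$$

We call a run *regular* if the following assumptions hold.

(i) The objective is locally $C^{3,\beta}$, $\nabla f(0)=0$, and $A=\nabla^2f(0)$ is positive definite.

(ii) The run is infinite and $x_k\to0$.

(iii) For some $K$, we have $K^{-1}I\preceq H_k\preceq KI$ for all large $k$.

Apart from the extra smoothness, this is the setting of Modarres et al.

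**Remark 2** If $f$ is strongly convex, satisfies (i), and $x_0$ is near enough to $0$, then every infinite run is regular. Indeed, $\tilde\lambda_k$ is bounded above and away from zero, and eq.(4) bounds the updated matrices above. An accepted update has $p_k^T\tilde y_k\ge-C\|x_k\|\|s_k\|^2$, so by the second test $H_{k+1}\succeq H_k-C\|x_k\|I$. While (iii) persists, eq.(3) gives linear convergence. The total loss is therefore $O(\|x_0\|)$, and (iii) follows by induction.

Let $\langle x,y\rangle=x^TAy$, and let $|\cdot|$ denote the associated vector and operator norms. Put $T(x)=D^3f(0)[x,x,x]$ and

$$e_k=|x_k|,\quad u_k=-\frac{d_k}{|d_k|},\quad E_k=A^{-1}B_k-I,\quad b_k=\frac{s_k-A^{-1}\tilde y_k}{|s_k|},\quad v_k=E_ku_k-b_k,\quad\rho_k=|v_k|.$$

The operator $E_k$ is self-adjoint, and $\sigma_{\min}(E_k)$ denotes the least modulus of its eigenvalues. Positive constants $c,C$ may depend on the run but not on $k$.

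We record some elementary facts about a regular run, for large $k$. Descent gives $e_i\le Ce_k$ for $i\ge k$, and Taylor's theorem gives $|b_k|\le Ce_k$. Since $\delta_1<1/2$, any trial point of norm at most $ce_k$ satisfies eq.(3). Also $|d_k|\asymp e_k$ and

$$x_k+d_k=|d_k|E_ku_k+O(e_k^2)=|d_k|v_k+O(e_k^2). \tag{6}$$

If steps $k$ and $k+1$ both have $\alpha=1$, applying eq.(6) twice gives

$$v_k=\frac{|d_{k+1}|}{|d_k|}(u_{k+1}+v_{k+1})+O(e_k),\qquad\frac{|d_{k+1}|}{|d_k|}\le C(\rho_k+e_k). \tag{7}$$

At an update,

$$E_{k+1}=E_k-\frac{v_k\langle v_k,\cdot\rangle}{\langle v_k,u_k\rangle},\qquad E_{k+1}u_k=b_k,\qquad|\langle v_k,u_k\rangle|\ge c\rho_k, \tag{8}$$

where the fraction is omitted if $v_k=0$. The inequality holds because the second test in eq.(4) and (iii) give $|E_{k+1}-E_k|\le C\rho_k$.

With $w=y_k-B_ks_k$, the quantity in the first test is

$$s_k^Ty_k-y_k^TH_ky_k=|s_k|^2\big(\langle v_k,u_k\rangle+O(e_k)\big)-w^TH_kw. \tag{9}$$

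Hence $\langle v_k,u_k\rangle\ge-Ce_k$ at every update.

Finally, suppose $e_{k+1}=o(e_k)$. Up to errors $O(e_k^{3+\beta}+e_k^2e_{k+1})$, we have $s_k^T(y_k-As_k)=T(x_k)/2$ and $\psi_k=-T(x_k)/6$. Therefore

$$\langle u_k,b_k\rangle=e_k\big[\Theta(u_k)+O(e_k^\beta+e_{k+1}/e_k)\big],\qquad\Theta=\tfrac12T+\tfrac\theta6|T|. \tag{10}$$

A *window* is a set of at most $M$ consecutive iterations. We always consider a sequence of windows moving to infinity. The symbols $O$ and $o$ refer to this sequence, and assertions concern its sufficiently late members. A window is *fast* if $\max_i\rho_i=o(1)$ on it. By eq.(6), this is equivalent to $|x_i+d_i|=o(e_i)$ throughout, and it forces $\alpha_i=1$. It is the condition of Dennis and Moré (1974), restricted to the window.

The first part of the next lemma is the argument of Conn et al. (1991, Lemma 1). The second sharpens the counting argument of Khalfan et al. (1993).

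**Lemma 1** In a window of a regular run that starts at $k_0$ and has no restart,

$$|E_iu_j|+|\langle v_i,u_j\rangle|\le Ce_j\qquad(j<i), \tag{11}$$

and at most $n$ indices have $\rho_i>Ce_{k_0}$.

**Proof 1** We have $|E_{j+1}u_j|\le Ce_j$ and $\langle v_i,u_j\rangle=\langle u_i,E_iu_j\rangle-\langle b_i,u_j\rangle$. By eq.(8), $|E_{i+1}u_j|\le|E_iu_j|+C|\langle v_i,u_j\rangle|$. Induction gives eq.(11).

Suppose that $n+1$ indices have $\rho_i>C'e_{k_0}$, and form the matrix $(\langle v_i/\rho_i,u_j\rangle)$ on these indices. Its entries are at most $1$ in modulus, its diagonal entries are at least $c$ in modulus, and those below the diagonal are $O(1/C')$. For large $C'$ it is nonsingular, which is impossible in dimension $n$. $\square$

Cycles in which nonadjacent vectors are orthogonal are known as Napier cycles, and their periodicity is classical (Coxeter, 1971; Im Hof, 1990). We need a stable version that keeps track of the sign.

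**Lemma 2** Let $u_0,\dots,u_{n+2}$ be unit vectors in an $n$-dimensional Euclidean space. Suppose that $\langle u_i,u_{i+1}\rangle\ge c>0$, and that $|\langle u_i,u_j\rangle|\le\tau$ for $2\le|i-j|\le n$. Then, for small $\tau$,

$$u_{n+2}=(-1)^{n+1}u_0+O(\tau),$$

with a constant depending only on $n$ and $c$.

**Proof 2** Let $\Delta_1=\det(u_1,\dots,u_n)$ and $\Delta_2=\det(u_2,\dots,u_{n+1})$. The matrix $(\langle u_i,u_{j+1}\rangle)_{i,j=1}^n$ is triangular up to $O(\tau)$, so its determinant $\Delta_1\Delta_2$ is at least $c^n/2$. In particular $u_2,\dots,u_n$ are uniformly independent.

Define their normal $\nu$ by $\langle\nu,x\rangle=\det(x,u_2,\dots,u_n)$. Both $u_0$ and $u_{n+2}$ equal $\pm\nu/|\nu|+O(\tau)$. Since $\langle u_0,u_1\rangle\ge c$, the sign for $u_0$ is that of $\langle\nu,u_1\rangle=\Delta_1$. Likewise the sign for $u_{n+2}$ is that of $\langle\nu,u_{n+1}\rangle=(-1)^{n-1}\Delta_2$. $\square$

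We now define the random objective. Fix any locally $C^{3,\beta}$ function $f_0$ with $\nabla f_0(0)=0$, any starting point, and any $\eta>0$. Let $\chi$ be smooth, with $\chi(x)=1$ for $\|x\|\le1$ and $\chi(x)=0$ for $\|x\|\ge2$. Put

$$f=f_0+\sum_{j\ge1}a_j\chi(2^jx)\Big[\tfrac12x^TD_jx+\tfrac{2^j}6Q_j(x)\Big],\qquad a_j=\frac\eta j2^{-j(1+\beta)}. \tag{12}$$

The symmetric matrices $D_j$ and cubic forms $Q_j$ are independent and uniformly distributed on the unit balls of their spaces. The perturbation has $C^{3,\beta}$ norm $O(\eta)$, because $\sum_j2^{-j\beta}\min(1,2^jt)=O(t^\beta)$. Since $f_0$ is arbitrary, this is "almost every" in the spirit of Hunt et al. (1992).

Randomness is used only in the next lemma. Let $\Pi_k$ be the spectral projector of $E_k$ for the eigenvalues of modulus at least $|E_k|/2$.

**Lemma 3** Almost surely $A$ has simple eigenvalues, and a regular run has the following property. Take any sequence of pairs $(k,h)$ with $k\to\infty$, $h$ a power of $1/2$, and $\|x_k\|\le h=o(e_{k-1})$. Put $z=x_k+d_k$. Then eventually:

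(a) $|z|>h^{1+2\beta}e_k$;

(b) $|T(x_k)|>h^{2\beta}e_k^3$;

(c) $\|(A-\gamma I)x_k\|>h^{1+2\beta}e_k$ for every real $\gamma$;

(d) if $e_k\le h^{1+2\beta}$, then $\sigma_{\min}(E_k)>h^{1+2\beta}$;

(e) if $e_k\le h^{1+2\beta}$, $|E_k|\ge h$ and $|z|\le h^\beta|E_k|e_k$, then $|\Pi_kz|>h^{1+2\beta}e_k$.

**Proof 3** The matrix $A$ has a density, so its eigenvalues are almost surely simple.

Fix an integer $K$ and a small $\mu=\mu(K)>0$. For $h=2^{-j}$, consider the event that all of the following hold:

- The first nonzero point of norm less than $2h$ at which $f$ is evaluated is an iterate $x_k$, with $k\ge1$ and $\|x_k\|\le h$.
- The matrices $A,H_{k-1},H_k$ have spectra in $[K^{-1},K]$.
- $\|x_{k-1}\|\le\mu$ and $\|x_k\|\le\mu\|x_{k-1}\|$.
- One of (a)–(e) fails.

We show that this event has probability $O(jh^\beta)$. The Borel–Cantelli lemma, applied for each $K$, then finishes the proof. Indeed, in a regular run every rejected trial point of a late iteration $i$ has norm at least $ce_i$. Hence all nonzero points evaluated before $x_k$ have norm at least $ce_{k-1}$, and the first three conditions eventually hold along the given sequence.

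The computation does not depend on $D_j$ or $Q_j$ until it requests a nonzero point of norm less than $2h$. Thus $k,x_{k-1},H_{k-1}$ and $x_k$ are fixed once the other variables are fixed.

For (b), condition on everything except $Q_j$. The number $T(x_k)$ is a fixed quantity plus $a_jQ_j(x_k)/h$. Failure confines $Q_j$ to a slab of width $O(h^{1+2\beta}/a_j)=O(jh^\beta)$.

For the other parts, condition on everything except $D_j$. Then $A$ is a fixed matrix plus $a_jD_j$. For (c), take a Euclidean unit vector $w$ with $w^Tx_k=0$. Failure gives $|w^TAx_k|\le h^{1+2\beta}e_k$, which is a slab of the same width.

For (a), (d) and (e), treat separately the outcomes in which iteration $k-1$ is a restart and those in which it is an update. Compare two failing outcomes $D_j,D_j'$ of the same type, marking the second by primes. Then

$$g_k'-g_k=a_j(D_j'-D_j)x_k,\qquad\|H_k'-H_k\|+\|B_k'-B_k\|\le C\frac{\|g_k'-g_k\|}{\|x_{k-1}\|}, \tag{13}$$

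with $C$ independent of $\mu$.

To see the inequality, note that $f'(x_k)-f(x_k)=\frac12x_k^T(g_k'-g_k)$. So $\tilde y_{k-1}$ changes by $O(\|g'_k-g_k\|)$. Rescale so that $\|s_{k-1}\|=1$, which makes $\tilde y=\tilde y_{k-1}$ bounded and $s_{k-1}^T\tilde y\ge c$. Formula (5) is then Lipschitz in $\tilde y$. The update term is $\|p\|\hat p\hat p^T/(\hat p^T\tilde y)$, where $\hat p=p/\|p\|$ and $|\hat p^T\tilde y|\ge c$. It satisfies a Lipschitz estimate because $\|p\|\|\hat p-\hat p'\|\le2\|p-p'\|$. Inversion is Lipschitz on the matrices considered, and eq.(13) follows.

Consequently

$$z-z'=H_k(g_k'-g_k)+O\Big(\frac{\|x_k\|}{\|x_{k-1}\|}\|g_k'-g_k\|\Big). \tag{14}$$

If (a) fails in both outcomes and $\mu$ is small, eq.(14) gives $\|g_k'-g_k\|\le Ch^{1+2\beta}e_k$. So $D_j'$ again lies in a slab of width $O(jh^\beta)$.

In (d) and (e) we have $\|x_k\|/\|x_{k-1}\|=O(h^{2\beta})$, so $B_k'-B_k=O(a_jh^{2\beta})$. Fix one outcome in which (d) fails. In any other, $B_k-A'$ has an eigenvalue of size $O(h^{1+2\beta})$. On each line parallel to $I$, this confines $D_j'$ to $n$ intervals of length $O(jh^\beta)$.

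For (e), let $w$ be a unit eigenvector of $E_k$ whose eigenvalue has modulus $\sigma=|E_k|$. We have $E_k'-E_k=O(a_j)$ and $a_j=o(\sigma)$, so $(I-\Pi_k')w=O(a_j/\sigma)$. The two inner products differ by $O(a_j)$. Failure of (e) in both outcomes therefore gives

$$|\langle w,z\rangle|+|\langle w,z'\rangle|\le C(h^{1+2\beta}+a_jh^\beta)e_k.$$

By eq.(14), $|w^TAH_k(D_j'-D_j)x_k|\le Cjh^\beta e_k$. This is once more a slab of width $O(jh^\beta)$. $\square$

Fix a regular run with the properties in Lemma 3. We restate those properties for a fast window.

At each index $i$ other than the first, apply (a) with $h\asymp e_i$ to get $e_{i+1}\ge e_i^3$. Let $k_0$ be such an index, and put $\varepsilon=e_{k_0}$. By the choice of $\beta$,

$$e_k^\beta\ge\varepsilon^{1/100}\quad\text{for all }k\ge k_0\text{ in the window}. \tag{15}$$

Suppose also that $k>k_0$ and $e_k=O(\varepsilon e_{k-1})$. Take $h\asymp\varepsilon^{-3/4}e_k$. Then $h=o(e_{k-1})$, $h^\beta\ge\varepsilon^{1/100}$ and $h^{1+2\beta}\ge\varepsilon^{-1/2}e_k$. Parts (b)–(d) give

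$$|T(x_k)|\ge e_k^{3+2\beta},\qquad\min_\gamma\|(A-\gamma I)x_k\|\ge\varepsilon^{-1/2}e_k^2,\qquad\sigma_{\min}(E_k)\ge\varepsilon^{-1/2}e_k, \tag{16}$$

and part (e) gives

$$|E_k|\ge e_{k-1}\ \text{ and }\ e_{k+1}=O(\varepsilon^{1/4}|E_k|e_k)\quad\Longrightarrow\quad|\Pi_kx_{k+1}|\ge\varepsilon^{-1/2}e_k^2. \tag{17}$$

The next two lemmas concern this fixed run.

**Lemma 4** If $n$ is even and $\theta<3$, there is no sequence of fast windows of length $N$ without restarts.

**Proof 4** Suppose there is one. Let $k_0$ be the second index of the window, and put $\varepsilon=e_{k_0}$. By Lemma 1, all but $n$ indices from $k_0$ on have $\rho_i=O(\varepsilon)$. Hence there is an interval $J$ of $2n^2+8n+6$ indices on which

$$\rho_i=O(\varepsilon),\qquad e_i=O(\varepsilon e_{i-1}),\qquad e_{i+1}=O(\varepsilon e_i).$$

Eqs.(16) and (17) apply on $J$. In particular $\rho_i\ge\frac12\varepsilon^{-1/2}e_i$, so eqs.(8) and (9) give $\langle v_i,u_i\rangle\ge c\rho_i>0$. By eq.(7), $u_{i+1}=v_i/\rho_i+O(\varepsilon^{1/2})$. Together with eq.(11), this yields, for indices in $J$,

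$$\langle u_i,u_{i+1}\rangle\ge c,\qquad|\langle u_j,u_{i+1}\rangle|\le C(e_j/\rho_i+\varepsilon^{1/2})\quad(j<i). \tag{18}$$

*A delay that cannot decrease.* For $k$ with $k,k+n+1\in J$, let $m_k$ be the least $m\ge1$ such that $\rho_{k+m}<\varepsilon^{-1/4}e_k$.

If $m\le\min(m_k,n+1)$, eq.(18) shows that the matrix $(\langle u_{i+1},u_j\rangle)_{k\le i,j<k+m}$ is triangular up to $O(\varepsilon^{1/4})$, with diagonal entries at least $c$. It follows that $m_k\le n$ and that $u_{k+1},\dots,u_{k+m_k}$ are uniformly independent.

Put $i=k+m_k$. Choose a unit vector $w$ in the span of $u_{k+1},\dots,u_i$ that is orthogonal to $v_{k+1},\dots,v_{i-1}$. By eq.(8), $E_iw=E_{k+1}w$. Eqs.(16) and (11) then give

$$\varepsilon^{-1/2}e_{k+1}\le|E_iw|\le C(e_{k+1}+\rho_i).$$

Thus $\rho_i\ge\varepsilon^{-1/4}e_{k+1}$. The same bound holds at indices strictly between $k$ and $i$, by the definition of $m_k$. Hence $m_{k+1}\ge m_k$.

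A nondecreasing sequence in $\{1,\dots,n\}$ with at least $n(2n+5)$ terms has $2n+5$ equal consecutive terms. So for some $k$ and $m$ we have $m_j=m$ for all $k\le j\le k+2n+4$.

*The case $m<n$.* Put $l=k+m+1$, $\sigma=|E_l|$ and $\Pi=\Pi_l$. The difference $E_l-E_{k+1}$ has rank less than $n$, so

$$\sigma\ge\sigma_{\min}(E_{k+1})\ge\varepsilon^{-1/2}e_{k+1}\ge e_{l-1}.$$

For $l\le i\le l+m+1$ we have $\rho_i<\varepsilon^{-1/4}e_{i-m}$. Hence $\rho_i+e_i=O(\varepsilon^{1/4}\sigma)$ for these $i$, and $\rho_{l+m+1}\le e_l$.

Let $S=\sum_{i=l}^{l+m+1}|\Pi v_i|$. By eq.(8), $E_lu_i-b_i$ is a linear combination of $v_l,\dots,v_i$ with bounded coefficients. Therefore $\sigma|\Pi u_i|\le C(S+e_l)$. Eq.(7) now gives

$$|\Pi v_{i-1}|\le C\varepsilon^{1/4}S+Ce_l\qquad(l<i\le l+m+1).$$

Summing, and using $\rho_{l+m+1}\le e_l$, we get $S=O(e_l)$. By eq.(6), $|\Pi x_{l+1}|=O(e_l^2)$ and $e_{l+1}=O(\varepsilon^{1/4}\sigma e_l)$. This contradicts eq.(17).

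*The case $m=n$.* By eq.(18), Lemma 2 applies with $\tau=O(\varepsilon^{1/4})$. Put $k'=k+n+2$ and $k''=k+2n+4$. Since $n$ is even,

$$u_{k'}=-u_k+O(\varepsilon^{1/4}),\qquad u_{k''}=u_k+O(\varepsilon^{1/4}). \tag{19}$$

Let $j$ be $k'$ or $k''$. The vectors $u_{j+1},\dots,u_{j+n}$ are uniformly independent, so eq.(11) gives $|E_{j+n+1}|=O(e_{j+1})$. The updates $j+1,\dots,j+n$ subtract positive semidefinite operators. Hence

$$\langle u_j,b_j\rangle=\langle u_j,E_{j+1}u_j\rangle\ge\langle u_j,E_{j+n+1}u_j\rangle\ge-C\varepsilon e_j.$$

Where $T<0$ we have $\Theta=(3-\theta)T/6$. As $\theta<3$, eq.(10) gives $T(u_j)\ge-C(e_j^\beta+\varepsilon)$. Using this for both values of $j$ in eq.(19), we obtain

$$|T(u_k)|\le C(e_{k'}^\beta+\varepsilon^{1/4}).$$

By Lemma 1, at least two of the steps $k,\dots,k+n+1$ reduce the error by a factor $O(e_k)$. So $e_{k'}=O(e_k^3)$. With eq.(15) and $x_k/e_k=u_k+O(\varepsilon)$, this yields $|T(x_k)|=O(e_k^{3+3\beta})$, contrary to eq.(16). $\square$

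It remains to exclude superlinear steps that continue through the restarts.

**Lemma 5** If $n$ is even and $\theta<3$, there is no sequence of fast windows of length $M$.

**Proof 5** Suppose there is one. By Lemma 4, every $N$ consecutive indices of a late window contain a restart.

Let iteration $k-1$ be a restart, with $k-1$ and $k+2$ in the window. We claim that

$$\min_\gamma\|(A-\gamma I)x_k\|=O(e_k^2),\qquad\rho_i=O(e_k)\ \text{ whenever }i>k\text{ and }i+1\text{ is in the window}. \tag{20}$$

Since $H_k$ is scalar and $E_ku_k\to0$, we may pass to a subsequence on which $H_k\to\gamma^{-1}I$ for an eigenvalue $\gamma$ of $A$. Let $w$ be its unit eigenvector. Let $P$ be the orthogonal projector onto $w^\perp$, and put $\omega_i=|Pu_i|$.

An update changes $E_i$ by $O(\rho_i)$, and a restart gives $\tilde\lambda_i=\gamma^{-1}+O(\omega_i+e_i)$. By induction over $i\ge k$, we get $E_i\to\gamma A^{-1}-I$ and $\omega_i\to0$. The limit operator is invertible on $w^\perp$, because $\gamma$ is simple.

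After either kind of iteration, $|E_{i+1}u_i|\le C(\omega_i+e_i)$. Since $u_{i+1}=\pm u_i+O(\omega_i+\omega_{i+1})$,

$$\rho_{i+1}\le C(\omega_i+\omega_{i+1}+e_k). \tag{21}$$

Let $S_i=e_k+\sum_{t=k}^i|Pv_t|$. The vector $PE_iw$ vanishes after a restart, and changes by $O(|Pv_t|)$ at an update $t$. Thus $|PE_iw|\le CS_i$. We also have $|PE_iu_i|\le CS_i$, so $\omega_i\le CS_i$. By eq.(21), $\rho_i\le CS_i$ for $i>k$.

Finally, eq.(7) gives

$$|Pv_t|\le C\rho_t(\omega_{t+1}+|Pv_{t+1}|)+Ce_k.$$

The first term on the right is $o(S_i)$ for $t<i$, and $o(\rho_i)=o(S_i)$ for $t=i$. Summing gives $S_i=O(e_k)$. Hence $\rho_i=O(e_k)$. Also $Px_k=|d_k|P(u_k+v_k)+O(e_k^2)=O(e_k^2)$ by eq.(6). This proves eq.(20).

Now choose a restart $k-1$ among the first $N$ indices, and another restart $k'-1\in[k+1,k+N]$. By eq.(20) at $k$, we have $e_{k'}=O(e_ke_{k'-1})$. So eq.(16) holds at $k'$ with $\varepsilon=e_k$. Its second inequality contradicts eq.(20) at $k'$. $\square$

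We can now prove the lower bound.

**Theorem 1** Let $n\ge2$ be even, $0\le\theta<3$, $M=2(n+2)^4$ and $0<\beta\le3^{-M}/100$. Let $f$ be given by eq.(12), with arbitrary $f_0$, $x_0$ and $\eta$. Almost surely, if the run of MSR1($\theta$) is regular, there is $c>0$ such that every $M$ consecutive, sufficiently late iterations contain a restart and an index $i$ with

$$\|x_i+d_i\|\ge c\|x_i\|,\qquad\|(B_i-A)s_i\|\ge c\|s_i\|. \tag{22}$$

**Proof 6** By Lemma 5, the maximum of $\rho_i$ over a late window of length $M$ is bounded away from zero. Eq.(22) follows from eq.(6) and the definition of $v_i$.

Suppose that arbitrarily late windows of length $M$ have no restart. Since $M\ge(n+1)N+n$, Lemma 1 gives in each of them $N$ consecutive indices with $\rho_i=o(1)$. This contradicts Lemma 4. $\square$

In particular, such a run cannot be $q$-superlinear with unit steps. On well-conditioned problems the line search cannot help either. Put

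$$\kappa_0=\min\Big\{2(1-\delta_1),\frac1{2(1-\delta_2)}\Big\}.$$

For the parameters $\delta_1=10^{-4}$ and $\delta_2=0.9$ of Modarres et al., $\kappa_0=1.9998$.

**Corollary 1** In the setting of Theorem 1, almost surely, a regular run with $\operatorname{cond}(A)<\kappa_0$ is not $q$-superlinearly convergent.

**Proof 7** Suppose it is, and let $\kappa=\operatorname{cond}(A)$. Consider windows of length $M$ that begin just after a restart. By eq.(5), the first matrix has the form

$$H_i=\lambda I+o(1),\qquad\frac1{2\lambda_{\max}(A)}\le\lambda\le\frac1{\lambda_{\min}(A)}.$$

For any matrix of this form, $d_i^TAd_i/(-g_i^Td_i)$ lies within $o(1)$ of $[1/(2\kappa),\kappa]$. This interval is contained in $(1-\delta_2,\,2(1-\delta_1))$, so the unit step satisfies eq.(3).

Superlinear convergence and eq.(6) then give $\rho_i=o(1)$. Hence $H_{i+1}$ has the same form, whether or not a restart occurs. By induction the windows are fast, contrary to Lemma 5. $\square$

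## 4. Convergence Rate in Odd Dimension and for Weights Above Three

In this section we show that the hypotheses on $n$ and $\theta$ in Theorem 1 are needed.

**Theorem 2** Let $n\ge2$ and $r\le1/2$. Suppose that $n$ is odd or $\theta>3$. There are a strongly convex quartic polynomial $f_*$ and a point $x_0^*$ with the following property. For all $f$ near $f_*$ in $C^3(\{\|x\|\le1\})$ and all $x_0$ near $x_0^*$, the run of MSR1($\theta$) is infinite, takes only unit steps and never restarts. It converges $q$-superlinearly to the local minimizer $x_*$ of $f$ near $0$, and $B_k\to\nabla^2f(x_*)$. The condition number of $\nabla^2f(x_*)$ can be made arbitrarily close to $1$.

**Proof 8** *A reference cycle.* Let $R$ be a signed cyclic shift of $\mathbb R^{n+2}$ with $R^{n+2}=(-1)^{n+1}I$. Put

$$c_n=\frac1{2\cos(\pi/(n+2))}>\frac12,\qquad G=I+c_n(R+R^T).$$

The eigenvalues of $G$ are $1-2c_n\cos((2l+1)\pi/(n+2))$ for $0\le l\le n+1$. So $G$ is positive semidefinite of rank $n$. Identify its range with $\mathbb R^n$, and put $w_i=G^{1/2}R^i(1,0,\dots,0)^T$ for $i\in\mathbb Z$. These are unit vectors with

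$$w_i^Tw_{i+1}=c_n,\qquad w_i^Tw_j=0\quad(2\le|i-j|\le n),\qquad w_{i+n+2}=(-1)^{n+1}w_i.$$

Any $n$ consecutive ones are independent, by the triangularity used in Lemma 2.

If $n$ is odd, let $q$ be the unit vector along $w_0+\dots+w_{n+1}$. This sum has inner product $1+2c_n>0$ with each $w_i$. If $n$ is even and $\theta>3$, let $q$ be any unit vector orthogonal to none of the $w_i$. In both cases, with $T(x)=(q^Tx)^3$, there is $c_0\in(0,1/4]$ such that $\Theta(w_i)\ge3c_0$ for all $i$.

*The objective.* Let $w_{-n}^*,\dots,w_{-1}^*$ be the basis dual to $w_{-n},\dots,w_{-1}$. For small $\varepsilon>0$, put $e_j=\varepsilon^{n+1+j}$ for $-n\le j<0$, and

$$Z=\sum_{j=-n}^{-1}e_jw_j^*w_j^{*T},\qquad f_*(x)=\tfrac12x^T(I+Z)^{-1}x+\tfrac16(q^Tx)^3+\tfrac14\|x\|^4,\qquad x_0^*=\varepsilon^{n+1}w_0.$$

Then $\nabla^2f_*\succeq(3/4-O(\varepsilon))I$. For these data $E_0=Z$, so $E_0w_j=e_jw_j^*$.

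Take $(f,x_0)$ in a neighbourhood that is sufficiently small in terms of $\varepsilon$. Translate the minimizer to $0$ and use the notation of Section 3. For all $j<0$ put $u_j=w_j/|w_j|$. Below, constants do not depend on $\varepsilon$ or $k$, and $o(1)$ refers to $\varepsilon\to0$. Eqs.(6)–(9) need only a Lipschitz Hessian and bounded matrices $H_k,B_k$. Eq.(10) holds with the above $T$ and with $o(1)$ in place of $e_k^\beta$.

*The induction.* We prove that, for a fixed large $K$ and all $k\ge0$,

$$|u_j-w_j|\le\sqrt\varepsilon\quad(j\le k),\qquad e_{j+1}\le\sqrt\varepsilon\,e_j\quad(-n\le j<k), \tag{23}$$

$$|E_ku_j|\le5^{k-j}Ke_j,\qquad\langle u_j,E_ku_j\rangle\ge\Big(2-\frac{k-j}n\Big)c_0e_j\qquad(k-n\le j<k). \tag{24}$$

These hold for $k=0$, where also $u_j=w_j+O(\varepsilon)$ for all $j\le0$. Assume them up to $k$.

The vectors $u_{k-n},\dots,u_{k-1}$ form a uniformly independent basis, so $|E_k|\le Ce_{k-n}\le C\varepsilon$. Thus $H_k=I+O(\varepsilon)$ and the unit step is accepted. We have $|b_k|\le Ke_k$ if $K$ was chosen large enough.

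The coefficient $\zeta$ of $u_{k-n}$ in the expansion of $u_k$ satisfies $|\zeta|\ge c$. By eq.(24),

$$\langle v_k,u_k\rangle=\zeta^2\langle u_{k-n},E_ku_{k-n}\rangle+O(e_{k-n+1})\ge ce_{k-n}.$$

Therefore $\rho_k\asymp e_{k-n}$, and eq.(6) gives

$$e_{k+1}\asymp e_ke_{k-n}. \tag{25}$$

This continues the second part of eq.(23).

Put $\tau_k=e_{k-n+1}/e_{k-n}$. For $k-n<j<k$ we have $|\langle v_k,u_j\rangle|\le Ce_j$, and so $\langle v_k/\rho_k,u_j\rangle=O(\tau_k)$. The normal to $w_{k-n+1},\dots,w_{k-1}$ is $\pm w_{k+1}$. Since $\langle v_k,u_k\rangle>0$, it follows that $v_k/\rho_k=w_{k+1}+o(1)$ and

$$\langle v_k,u_k\rangle=(c_n+o(1))\rho_k\ge\rho_k/2.$$

None of the tests in eq.(4) triggers a restart:

- In the first, eq.(9) equals $|s_k|^2(c_n+o(1))\rho_k>0$.
- In the second, $p_k=-|s_k|H_kAv_k$ makes a cosine $c_n+o(1)>r$ with $\tilde y_k$.
- In the third, $\|H_k\|_\infty=1+o(1)<L$.

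For $k-n<j<k$, eq.(8) gives

$$|E_{k+1}u_j|\le|E_ku_j|+2(|E_ku_j|+Ke_k)\le5^{k+1-j}Ke_j.$$

The quantity $\langle u_j,E_ku_j\rangle$ decreases by at most $Ce_j^2/e_{k-n}=o(e_j)$. For $j=k$ we have $E_{k+1}u_k=b_k$, and $\langle u_k,b_k\rangle\ge2c_0e_k$ by eq.(10). So eq.(24) holds at $k+1$.

It remains to bound the drift of the directions. Since $|E_{k+1}|\le Ce_{k-n}$, eq.(6) at $k$ and $k+1$ gives

$$u_{k+1}=v_k/\rho_k+O(\tau_k+e_{k-n}).$$

Thus $u_{k+1}$ is orthogonal to $u_{k-n+1},\dots,u_{k-1}$ up to $O(\tau_k+e_{k-n})$. We have $\tau_i=O(\varepsilon)$ for $i<n$, and $\tau_i=O(e_{i-2n})$ for $i\ge n$ by eq.(25). Hence

$$\sum_{i=0}^k(\tau_i+e_{i-n})=O(\varepsilon).$$

Apply Lemma 2 to $u_{i-n-2},\dots,u_i$ for $1\le i\le k+1$, and add the errors. Each orthogonality error is counted a bounded number of times. We obtain $|u_{k+1}-w_{k+1}|\le C\varepsilon\le\sqrt\varepsilon$, which completes the induction.

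Eq.(25) shows that the run is infinite and that $e_{k+1}/e_k\to0$. Finally $|E_k|\le Ce_{k-n}\to0$, and $A=I+O(\varepsilon)$. $\square$

Taking $f_0=f_*$ and $\eta$ small in eq.(12), and using Corollary 1, we obtain the following dichotomy.

**Corollary 2** Let $n\ge2$, $0\le\theta<3$, $r\le1/2$ and $\delta_2>1/2$, with $\beta$ as in Section 3. Consider the event that the run on the objective (12) is regular, has $\operatorname{cond}(A)<\kappa_0$, and is $q$-superlinearly convergent. There exist $f_0$, $x_0$ and $\eta$ for which this event has positive probability if and only if $n$ is odd.

**Remark 3** Theorem 1 does not refute the $(n+1)$-step inequality itself. It refutes, for even $n$, the count of superlinear steps from which that inequality was derived, and the one-step strengthening with unit steps. It is an almost-sure statement in $C^{3,\beta}$ and makes no claim about a particular analytic objective. The case of even $n$ with $\theta=3$ is left open, and we have not optimized $M$ or $\beta$.

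## 5. Conclusion

We have bounded how far the rate of the restarted modified SR1 method can be improved. In even dimension with weight $\theta<3$, which includes the published weight $\theta=1$, almost every regular run in the model (12) has restarts and non-superlinear full steps at bounded intervals. In odd dimension, or with $\theta>3$, restart-free one-step superlinear convergence occurs on an open set of problems when $r\le1/2$. The difference comes from the sign $(-1)^{n+1}$ with which the search directions return after $n+2$ steps.
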